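\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\smax}{s_{\max}}

\title{A Short Proof of the Growth Rate of Bounds on\\ Mixed Level Orthogonal Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rao bound limits from below the number of rows of a mixed level orthogonal
array. When the alphabet sizes are fixed and the block lengths and the strength
are proportional to the row length $n$, the bound grows exponentially in $n$.
\"Ozbudak and Sezer identified the growth rate $V$ by stochastic optimal
control. We give a short elementary proof of their theorem, which also shows
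that the bound lies between $ce^{nV}/n$ and $e^{nV}$ for an explicit $c>0$.
After the usual exponential change of measure, the lower estimate comes from a
first moment computation for a sum of Bernoulli variables. It needs no limit
theorem, no estimate of binomial coefficients and no perturbation of the
parameters. Under the same scaling, the argument gives the asymptotic optimality
of their importance sampling algorithm and the growth rate of their
Gilbert-Varshamov type bound.
\end{abstract}

\section{Introduction}

An orthogonal array (OA) is a schedule for an experiment with $n$ factors, with
one column for each factor and one row for each run. It has strength $t$ if any
$t$ factors are tested equally often in all combinations of their levels. In a
mixed level OA the number of levels may vary from factor to factor. The Rao
bound \cite{Rao,HSS} gives a number of runs that every such array needs.

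Suppose that a fraction $a_i$ of the factors have $s_i\ge2$ levels,
$i=1,\dots,\sigma$, and that $t=\mu n$ with $\mu\in(0,1)$. The main theorem of
\"Ozbudak and Sezer \cite[Theorem 4.2]{OS} says that, as $n\to\infty$ with
$a$, $s$ and $\mu$ fixed, the Rao bound grows at the exponential rate
\[
\sup\Big\{\sum_{i=1}^\sigma a_i\big(\theta_i\log(s_i-1)+H(\theta_i)\big):
\ \theta\in(0,1)^\sigma,\ \langle a,\theta\rangle=\mu/2\Big\},
\]
where $H$ is the binary entropy function. They also prove that the maximizer
defines an asymptotically optimal importance sampling (IS) estimator of the
bound \cite[Theorem 5.2]{OS}. Their proofs use a stochastic control problem, the
Hamilton Jacobi Bellman equation of its limit, and verification arguments. Our
purpose is to prove both theorems, under the same hypotheses, with as little as
possible.

The Rao bound is the volume of a Hamming ball in a product of alphabets, and
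such volumes are much studied. For a single alphabet with a general additive
weight, entropy bounds are given in \cite{Loeliger,SJB}. For mixed alphabets,
\cite[Corollary 6]{YAPW} gives upper and lower bounds in terms of means of the
alphabet sizes; their exponents differ in general.

Standard methods already give proofs of the main theorem that are much shorter
than the one in \cite{OS}, and these are the right point of comparison. The
upper estimate is Chernoff's bound \cite{Chernoff}. The work is in the lower
estimate, for which we know three routes.
\begin{enumerate}
\item The method of types estimates a binomial coefficient in each block, by
Stirling's formula or by locating the largest term of a binomial distribution
\cite[Theorem 11.1.3]{CT}. One then rounds the maximizer to a feasible lattice
point and controls the rounding error.
\item Cram\'er's method \cite[Section 2.2]{DZ} changes the measure and shows
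that a window near the new mean carries enough probability; compare
\cite[Theorem 9]{SJB}. The window must lie inside the ball. So one uses the
central limit theorem, or moves the mean inward, applies the law of large
numbers and removes the shift by continuity. The lower estimate in \cite{OS} is
of the latter kind.
\item After the change of measure one can invoke Darroch's theorem
\cite{Darroch} that a sum of independent Bernoulli variables has its mode within
distance one of its mean. A further step is needed when the mode is outside the
ball.
\end{enumerate}

We keep the classical change of measure and replace these steps by one
inequality. If $S=X_1+\dots+X_n$ is a sum of independent Bernoulli variables and
$m=\E S$, then
\begin{equation}\label{e:intro}
m\,P(S=\lfloor m\rfloor)\ \ge\ \E(m-S)^+\ \ge\ \operatorname{Var}X_1 .
\end{equation}
Its proof takes a few lines and uses only independence and the linearity and
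monotonicity of expectation. It shows at once that the outermost sphere of the
ball is large enough. The blocks are not treated separately, $m$ need not be an
integer, and the resulting estimate holds for each $n$.

The idea behind \eqref{e:intro} is old. For a binomial variable, de Moivre
expressed the mean absolute deviation exactly through one point probability; see
\cite{DiZa} for the history and \cite[Proposition 4.1]{Elezovic} for a
derivation by size biasing. The first inequality in \eqref{e:intro} is a one
sided version of this for unequal success probabilities. The size bias step that
we use to prove it appears in the proof of \cite[Lemma 2.1]{AB}, where it leads
to upper bounds on tails. The mean absolute deviation is used to bound a binomial
tail from below in \cite{PR}. We therefore make no claim of priority for
\eqref{e:intro} itself. Our contribution is the observation that it supplies the
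whole lower estimate in the theorem of \cite{OS}.

Section \ref{s:def} fixes the notation, and Section \ref{s:exp} writes the Rao
bound as an expectation. Section \ref{s:ld} proves the main result, Theorem
\ref{t:main}. The remaining sections draw consequences. Section \ref{s:is}
treats importance sampling, Section \ref{s:gv} treats the Gilbert-Varshamov (GV)
bound, and Section \ref{s:num} compares our estimates with the numerical
examples of \cite{OS}. None of the proofs relies on the results cited above.

\section{Definitions and Bounds}\label{s:def}

Let $s_1,\dots,s_\sigma\ge2$ and $l_1,\dots,l_\sigma\ge1$ be integers and let
$n=l_1+\dots+l_\sigma$. Split $\{1,\dots,n\}$ into consecutive blocks of lengths
$l_1,\dots,l_\sigma$.

\begin{definition}
Consider an $N\times n$ matrix whose columns in block $i$ have entries in
$\mathbb Z_{s_i}$. It is an \emph{orthogonal array of strength $t$} if, in any
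$t$ of its columns, all possible $t$-tuples of symbols occur equally often as
rows.
\end{definition}

For real $m\ge0$ define
\[
B_n(m)\doteq\sum_{\substack{u_1,\dots,u_\sigma\ge0\\u_1+\dots+u_\sigma\le m}}
\ \prod_{i=1}^\sigma\binom{l_i}{u_i}(s_i-1)^{u_i}.
\]
The Rao bound is the inequality $N\ge B_n(t/2)$; see \cite[page 201]{HSS}. We
are concerned only with the size of its right side.

Put $w_j\doteq s_i-1$ for $j$ in block $i$. For $x\in\{0,1\}^n$ write
$|x|\doteq\sum_jx_j$ and $w(x)\doteq\prod_jw_j^{x_j}$. Grouping the vectors $x$
by their number of ones in each block gives
\begin{equation}\label{e:sum}
B_n(m)=\sum_{|x|\le m}w(x).
\end{equation}
In \cite{OS} this sum, with $m=t/2$, is written as $2^n$ times an expectation
over $n$ fair coin tosses.

As in \cite{OS}, we keep $\sigma$ and the $s_i$ fixed and assume that
\begin{equation}\label{e:scaling}
l_i=na_i,\qquad\text{for fixed } a_i>0 \text{ with } \sum_ia_i=1.
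\end{equation}
Throughout, $n$ ranges over the positive integers for which all the $na_i$ are
integers. For $\theta\in(0,1)^\sigma$ let
\[
\Phi(\theta)\doteq\sum_{i=1}^\sigma a_i\big(\theta_i\log(s_i-1)+H(\theta_i)\big),
\qquad H(p)\doteq-p\log p-(1-p)\log(1-p).
\]

\section{Expectation Representation}\label{s:exp}

We study the radius $m=\rho n$, where $\rho$ is fixed and
\begin{equation}\label{e:rho}
0<\rho\le\rho_0\doteq\sum_ia_i(1-1/s_i).
\end{equation}
Since $\rho_0\ge1/2$, this includes the Rao case $\rho=\mu/2$ for every
$\mu\in(0,1)$. Choose $z\in(0,1]$ so that the numbers
\begin{equation}\label{e:theta}
\theta_i^*\doteq\frac{(s_i-1)z}{1+(s_i-1)z}
\qquad\text{satisfy}\qquad\langle a,\theta^*\rangle=\rho .
\end{equation}
This is possible because $\langle a,\theta^*\rangle$ increases continuously from
$0$ to $\rho_0$ as $z$ goes from $0$ to $1$. These are the probabilities used in
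\cite{OS}, where $z=e^{-\lambda^*}$. Define
\[
V\doteq\sum_ia_i\log\big(1+(s_i-1)z\big)-\rho\log z .
\]
None of $z$, $\theta^*$ and $V$ depends on $n$.

Let $X=(X_1,\dots,X_n)$ have independent Bernoulli coordinates, with
$P(X_j=1)=\theta_i^*$ for $j$ in block $i$, and let $S\doteq|X|$. Then $\E S=m$.
Since $\prod_j(1+w_jz)=e^{nV}z^m$, we have
\begin{equation}\label{e:tilt}
P(X=x)=\prod_{j=1}^n\frac{(w_jz)^{x_j}}{1+w_jz}=w(x)\,e^{-nV}z^{|x|-m}.
\end{equation}
Solving for $w(x)$ and substituting in \eqref{e:sum} gives
\begin{equation}\label{e:rep}
B_n(m)=e^{nV}\,\E\big[z^{m-S}1_{\{S\le m\}}\big].
\end{equation}

\section{Large Deviations Analysis}\label{s:ld}

We first identify $V$ with the supremum in the theorem of \cite{OS}. Then we
show that the expectation in \eqref{e:rep} does not affect the growth rate.

\subsection{Solution to the limit optimization problem}

\begin{lemma}\label{l:max}
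If $\theta\in(0,1)^\sigma$ and $\langle a,\theta\rangle\le\rho$, then
$\Phi(\theta)\le V$, with equality if and only if $\theta=\theta^*$.
\end{lemma}

\begin{proof}
For $b>0$ and $p\in(0,1)$, strict concavity of the logarithm gives
\[
p\log b+H(p)=p\log\frac bp+(1-p)\log\frac1{1-p}\le\log(1+b),
\]
with equality exactly when $p=b/(1+b)$. Take $b=(s_i-1)z$ and $p=\theta_i$,
multiply by $a_i$ and sum over $i$. For every $\theta\in(0,1)^\sigma$ we obtain
\begin{equation}\label{e:gibbs}
\Phi(\theta)\le V+\big(\rho-\langle a,\theta\rangle\big)\log z,
\end{equation}
with equality exactly when $\theta=\theta^*$. The lemma follows because
$\log z\le0$ and $\langle a,\theta^*\rangle=\rho$.
\end{proof}

\subsection{The point probability at the mean}

\begin{lemma}\label{l:atom}
Let $X_1,\dots,X_n$ be independent Bernoulli variables with means
$p_1,\dots,p_n$. Let $S$ be their sum, $m=\E S$ and $k=\lfloor m\rfloor$. Then
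\[
m\,P(S=k)\ \ge\ \E(m-S)^+\ \ge\ p_1(1-p_1).
\]
\end{lemma}

\begin{proof}
The variable $S-X_j$ is independent of $X_j$ and is at most $S$. Hence
\[
\E\big[X_j1_{\{S\le k\}}\big]=p_j\,P(S-X_j<k)\ge p_j\,P(S<k).
\]
Summing over $j$ gives $\E[S1_{\{S\le k\}}]\ge mP(S<k)$, and so
\[
\E(m-S)^+=m\,P(S\le k)-\E\big[S1_{\{S\le k\}}\big]\le m\,P(S=k).
\]
On the other hand, because $0\le1-X_1\le1$,
\[
\E(m-S)^+\ge\E\big[(m-S)(1-X_1)\big]=\operatorname{Cov}(S,X_1)=p_1(1-p_1).
\qedhere
\]
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{t:main}
Assume \eqref{e:scaling} and \eqref{e:rho}, and let
$c\doteq z\theta_1^*(1-\theta_1^*)/\rho>0$. Then, for every $n$,
\begin{equation}\label{e:main}
\frac cn\,e^{nV}\le B_n(\rho n)\le e^{nV}.
\end{equation}
In particular, for every $\mu\in(0,1)$,
\begin{equation}\label{e:limit}
\lim_n\frac1n\log B_n(\mu n/2)
=\sup\big\{\Phi(\theta):\ \theta\in(0,1)^\sigma,\
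\langle a,\theta\rangle=\mu/2\big\}.
\end{equation}
\end{theorem}

\begin{proof}
Since $0<z\le1$, the nonnegative variable $z^{m-S}1_{\{S\le m\}}$ is at most
$1$, and it is at least $z$ when $S=\lfloor m\rfloor$. By \eqref{e:rep} and
Lemma \ref{l:atom},
\[
1\ \ge\ e^{-nV}B_n(m)\ \ge\ z\,P(S=\lfloor m\rfloor)\ \ge\
\frac{z\theta_1^*(1-\theta_1^*)}m=\frac cn .
\]
This is \eqref{e:main}. For $\rho=\mu/2$ it shows that the limit in
\eqref{e:limit} exists and equals $V$. By Lemma \ref{l:max} and \eqref{e:theta},
the supremum also equals $V$.
\end{proof}

Formula \eqref{e:limit} is Theorem 4.2 of \cite{OS}, whose proof is now
complete.

\section{Importance Sampling}\label{s:is}

\subsection{Asymptotic optimality}

The IS algorithm of \cite{OS} draws independent Bernoulli variables whose success
probability in block $i$ is the $i$th coordinate of the maximizer in
\eqref{e:limit}. By Lemma \ref{l:max}, it draws our vector $X$. On the outcome
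$x$ it returns $1_{\{|x|\le m\}}w(x)/P(X=x)$, and it averages independent
repetitions. By \eqref{e:tilt}, a single repetition returns
\begin{equation}\label{e:Y}
Y_n=e^{nV}z^{m-S}1_{\{S\le m\}},
\end{equation}
and $\E Y_n=B_n(m)$ by \eqref{e:rep}. The estimator is called
\emph{asymptotically optimal} if its second moment grows at twice the
exponential rate of its mean. As is usual for an exponential change of measure
\cite{Siegmund,SB}, this follows from a pointwise bound on the estimator.

\begin{theorem}\label{t:is}
Assume \eqref{e:scaling} and \eqref{e:rho}. Then, for every $n$,
\[
B_n(\rho n)^2\le\E Y_n^2\le\frac nc\,B_n(\rho n)^2 .
\]
Hence $\lim_n\frac1n\log\E Y_n^2=2V$, and the estimator is asymptotically
optimal.
\end{theorem}

\begin{proof}
We have $0\le Y_n\le e^{nV}$, so $(\E Y_n)^2\le\E Y_n^2\le e^{nV}\E Y_n$. Both
assertions now follow from \eqref{e:main}.
\end{proof}

The case $\rho=\mu/2$ contains Theorem 5.2 of \cite{OS}.

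\subsection{A sharper bound on the second moment}

The following refinement is not needed for the theorems of \cite{OS}. It
replaces the second inequality of Lemma \ref{l:atom} by the standard fourth
moment bound on a mean absolute deviation \cite{Berger}. Write
$\smax\doteq\max_is_i$.

\begin{proposition}\label{p:sharp}
Assume \eqref{e:scaling} and \eqref{e:rho}, and let $m=\rho n$ and
$k=\lfloor m\rfloor$. Then
\[
\frac{\E Y_n^2}{B_n(m)^2}\ \le\ \frac{e^{nV}z^{m-k}}{B_n(m)}\ \le\
\frac1{P(S=k)}\ \le\ 2\smax\sqrt{1+3m}.
\]
\end{proposition}

\begin{proof}
By \eqref{e:Y}, the largest value of $Y_n$ is $e^{nV}z^{m-k}$, and it is taken
on $\{S=k\}$. This gives the first two inequalities.

Let $D=S-m$ and $v=\E D^2=\sum_il_i\theta_i^*(1-\theta_i^*)$. Since $z\le1$, we
have $1-\theta_i^*\ge1/s_i$, so $m/\smax\le v\le m$. The variable $D$ is a sum of
independent centered variables bounded by $1$ in absolute value, so
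$\E D^4\le v+3v^2$. H\"older's inequality gives $v^3\le(\E|D|)^2\,\E D^4$.
Therefore, by Lemma \ref{l:atom},
\[
2m\,P(S=k)\ge2\,\E(m-S)^+=\E|D|\ge\frac v{\sqrt{1+3v}}
\ge\frac m{\smax\sqrt{1+3m}}.\qedhere
\]
\end{proof}

Thus, for the Rao bound, the average of $K$ repetitions has relative variance at
most $2\smax\sqrt{1+3t/2}\,/K$, whatever the row length and the number of
blocks.

\section{The Gilbert-Varshamov Bound}\label{s:gv}

For an integer $t\ge2$, the sum in the GV bound \cite[equation (2)]{OS} is, in
the notation of \eqref{e:sum},
\[
G_n(t)\doteq s_\sigma\sum_{y:\ y_n=0,\ |y|\le t-2}w(y).
\]
It differs from $B_n(t)$ by at most a polynomial factor. Indeed, given $x$ with
$|x|\le t$, set $x_n$ to zero and then erase the first two remaining ones, or all
of them if there are fewer than two. The result $y$ occurs in the sum above and
satisfies $w(x)\le\smax^3w(y)$. Each $y$ arises from at most $(n+1)^3$ vectors
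$x$. Hence
\begin{equation}\label{e:GB}
G_n(t)/s_\sigma\le B_n(t)\le(n+1)^3\smax^3\,G_n(t).
\end{equation}
The only new feature of $B_n(\mu n)$ is that $\mu$ may exceed $\rho_0$.

\begin{theorem}\label{t:gv}
Assume \eqref{e:scaling} and let $\mu\in(0,1)$. Then
\[
\lim_n\frac1n\log B_n(\mu n)
=\sup\big\{\Phi(\theta):\ \theta\in(0,1)^\sigma,\
\langle a,\theta\rangle\le\mu\big\}.
\]
The supremum has a unique maximizer, and the IS estimator of $B_n(\mu n)$ that
it defines is asymptotically optimal. Along those $n$ for which $\mu n$ is an
integer, $G_n(\mu n)$ has the same growth rate.
\end{theorem}

\begin{proof}
If $\mu\le\rho_0$, apply Lemma \ref{l:max}, \eqref{e:main} and Theorem
\ref{t:is} with $\rho=\mu$.

If $\mu>\rho_0$, take $\rho=\rho_0$, so that $z=1$. By \eqref{e:gibbs}, the
feasible point $\theta^*$ is the unique maximizer of $\Phi$ on $(0,1)^\sigma$,
with value $V$. By \eqref{e:tilt}, the estimator equals
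$e^{nV}1_{\{S\le\mu n\}}$. Its second moment is at most $e^{2nV}$, and its mean
$B_n(\mu n)$ satisfies
\[
\frac cn\,e^{nV}\le B_n(\rho_0n)\le B_n(\mu n)\le e^{nV}.
\]
This gives the limit and the asymptotic optimality. In both cases the assertion
about $G_n$ follows from \eqref{e:GB}.
\end{proof}

\section{Numerical Examples}\label{s:num}

Our estimates hold for each $n$, so they can be compared with the values
reported in \cite[Section 7]{OS}. We have run no new simulations.

\paragraph{Example 1.}
Let $s=(13,10,7,5)$, $l_i=20$ and $t=4$. The Rao bound is $B_{80}(2)=190051$,
and \cite{OS} reports $e^{nV}\approx6.9\times10^5$. The ratio $e^{nV}/B_{80}(2)$
is about $3.6$. Theorem \ref{t:main} and Proposition \ref{p:sharp} place it
between $1$ and $26\sqrt7<69$.

\paragraph{Example 2.}
Let $\sigma=40$, $s_i=20+i$, $l_i=20$ and $t=20$. The same results place
$e^{nV}/B_{800}(10)$ between $1$ and $120\sqrt{31}<670$. The values reported in
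\cite{OS} are $B_{800}(10)\approx2.57\times10^{38}$ and $nV\approx90.4$. Since
$e^{90.4}\approx1.82\times10^{39}$, they give a ratio of about $7$.

The arXiv version of \cite{OS} prints $e^{90.4}$ as $1.82\times10^{38}$, so the
apparent conflict with the upper bound in \eqref{e:main} is only a misprint.
Similarly, its rate $0.2088$ for the GV bound gives
$e^{nV}\approx3.5\times10^{72}$, which is above the reported exact value
$3.13\times10^{71}$.

\end{document}
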